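# Experimental Design under Linear Trends with an Uncertain Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchi-Levi, Wang and Zheng showed that a two-armed experiment whose mean outcomes are linear in time can be run with regret $\tilde O(\sqrt T)$, and they found the Pareto frontier between regret and estimation error. Their design is told the horizon $T$. We ask what is possible when only a window $L\le T\le H$ is known. We show that one integral inequality characterizes the regret curves of consistent designs, and we give a design that attains all of them. For a known horizon, this yields a Lai–Robbins law in which the gaps cancel: with non-parallel trends and Gaussian noise of variance $\sigma^2$, the optimal regret is $(2\sigma+o(1))\sqrt{\log T}$. Worst-case regret $O(\sqrt T)$ is possible across the window if and only if $\log H=O(L)$. Knowing only the cap $H$ costs a factor $(\log H)^{1/4}$, whose constant we determine, and with no cap the optimal regret is nearly linear. We also determine the Pareto frontier as a function of the window.

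## 1 Introduction

The length of an experiment is often unknown when it is designed. A clinical trial may be extended or lose its funding, and an online test runs until the product changes. With stationary outcomes this matters little, because the optimal regret rates are attained by policies that never see the horizon [7, 9].

Motivated by drug resistance, Simchi-Levi, Wang and Zheng [14] studied experiments in which each arm's mean outcome is linear in time. They proved that the minimax regret is $\tilde\Theta(\sqrt T)$, and that a regret budget $T^\beta$ allows the treatment effect to be estimated with error $\tilde\Theta(T^{-\beta/4})$. Their design takes $T$ as an input. We ask *how much the experimenter must know about the horizon for such guarantees to hold*.

Consider two drugs whose efficacies drift apart at rate $b$. Giving the worse drug at time $t$ loses about $bt$. It also yields a log-likelihood ratio of about $b^2t^2/(2\sigma^2)$ against the hypothesis that the drugs are equally good. Since the loss is linear and the evidence is quadratic, evidence is cheapest when it comes from a single observation, which we call the *audit*.

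The time of the audit determines how much evidence it provides, and the amount needed is proportional to $\log T$. An experimenter who has collected too little cannot cheaply collect more, because by time $T$ one further observation costs order $T$.

### 1.1 Main results and contribution

Our central result characterizes the achievable regret curves. Let $h=2\sigma\sqrt{\log H}$. To leading order, a consistent design can keep its regret below $h\,f(|b|T/h)$ for all $T\le H$ if and only if
$$\int_1^\infty \frac{f(u)}{u^2}\,du\ \ge\ 1. \tag{1}$$
We then treat four notions of optimality.

**The instance-optimal design** for a known horizon has regret $(2\sigma+o(1))\sqrt{\log T}$ when the slopes differ. The constant depends on neither the slopes nor the intercepts. For non-parallel trends, this settles the question of instance-dependent regret raised in [14, Section 3].

**The minimax design for a window** keeps the $\sqrt T$ rate exactly when $\log H=O(L)$. If only the cap is known, the optimal coefficient of $\sqrt T$ is $(1+o(1))\sqrt{S\sigma/2}\,(3\log H)^{1/4}$, where $S$ bounds the trend coefficients.

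**The optimal design without a cap** has regret of order $T/(\log T\cdot\log\log T\cdots)$. In particular, no doubling trick can make the $\sqrt T$ guarantee horizon-free.

**The Pareto optimal design** under the budget $T^\beta$ has error of order $(L^{\beta/2}+\sum_{t\le T}t^{\beta-2})^{-1/2}$. For $\beta<2$, the frontier of [14] therefore requires knowing $T$ up to a constant factor.

### 1.2 Literature Review

**Experiments under non-stationarity.** The closest works are [14] and its journal version [15], which adds higher-order trends and time-varying noise. They extend the stationary trade-off of [13]. Sahu and Wells [11] study inference on current effects under Hölder drift, with bounded means and a known horizon. Work on rising and rotting bandits [10, 12] assumes monotone means. To our knowledge, neither an uncertain horizon nor sharp instance-dependent regret has been studied in the model of [14].

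**Uncertain horizons.** Zhu and Zheng [16] found that fixed-time and any-time regret have different orders in pricing with growing demand, and they also discuss a bandit analogue. Theirs is the closest precedent for our separation. Horizon windows appear in online resource allocation [3], and doubling tricks for stationary bandits are analyzed in [5].

**Techniques.** We use the change of measure of Lai and Robbins [9], the self-normalized bound of [1], confidence levels in the style of MOSS [2, 7], and a classical trend-free ordering of treatments [6]. The product of iterated logarithms is familiar from unbounded search [4], and randomly shifted schedules from the cow-path problem [8].

## 2 Experimental Design with an Uncertain Horizon

### 2.1 Formulation

We use the model of [14]. In period $t$, a possibly randomized design picks $A_t\in\{1,2\}$ and observes $r_t=r_t(A_t)$, where
$$r_t(a)=\theta_{a,0}+\theta_{a,1}t+\varepsilon_{a,t},\qquad \|\theta_a\|_2\le S.$$
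The noise variables are independent, centered and $\sigma$-sub-Gaussian, and $\sigma,S>0$ are known. Let $\mathcal E$ be the set of such instances, and let $\mathcal G\subset\mathcal E$ consist of those with $N(0,\sigma^2)$ noise.

Write $\theta_\nu=\theta_1-\theta_2=(b_0,b)$ and $\Delta(t)=b_0+bt$. The regret $\mathcal R(T)$ is the sum of $|\Delta(t)|$ over the periods $t\le T$ in which the currently worse arm is played. Thus $\mathcal R(T)\le4ST^2$. Put $R_\nu(T)=\mathbb E_\nu\mathcal R(T)$.

The designer knows that $L\le T\le H$. A family of designs indexed by $H$ is *$\gamma$-consistent* if $R_\nu(H)\le H^{2-\gamma+o(1)}$ for each $\nu\in\mathcal G$. It is *consistent* if this holds with $\gamma=2$.

An instance is *regular* if it lies in $\mathcal G$, has $b\ne0$, and has both slopes below $S$. Constants $c,C$ depend only on $\sigma,S$ and the exponents $\beta,\gamma$, unless stated otherwise.

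**Remark 1.** Since $|b_0|\le2S$, we have two facts that will be used repeatedly.

- **(F1)** If $|\Delta(t)|>2S$, the arm that is better at $t$ is better at all later times.
- **(F2)** If $0\le t'\le3t$, then $|\Delta(t')|\le3|\Delta(t)|+8S$.

### 2.2 Design of Experiments with an Uncertain Horizon

While the gap is small, the better arm may change. We follow it with a subroutine called the *tracker*.

The tracker divides time, from its start, into blocks $i=1,2,\dots$ of four periods. To *probe* a block is to play arms $1,2,2,1$ and compute $Y$, half the sum of the outer rewards minus half the sum of the inner ones. If the block has midpoint $t$, then $Y=\Delta(t)+\xi$, where $\xi$ is $\sigma$-sub-Gaussian.

Blocks $1,2,4,8,\dots$ are *checkpoints* and are always probed. In any other block $i$, let $m$ be the number of earlier probes, and let $\hat\Delta_i$ be the prediction of the least-squares line through them. Put $x_i=(1,i)^\top$, $V=\sum_{j<i,\ j\text{ probed}}x_jx_j^\top$ and $w_i=(x_i^\top V^{-1}x_i)^{1/2}$. The tracker probes if
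$$|\hat\Delta_i|\le5\sigma\sqrt{\log(4i/m)}\;w_i.$$
Otherwise it plays the arm favored by the sign of $\hat\Delta_i$ throughout the block.

**Lemma 1.** *Conditionally on the history at its start, the tracker's expected regret in the non-checkpoint blocks $i\le n$ is at most $C\sqrt n$. If $b=0\ne b_0$, it is also at most $C\log^4(2n)/|b_0|$.*

Checkpoints eventually become too expensive. Our design, *Linear Track, Audit and Commit* (L-TAC), stops them early and replaces them with one audit.

---

**Algorithm 1: L-TAC**

**Input:** a cap $H$, an exponent $\gamma\in(0,2]$, and an independent random variable $U\in[1,\log H]$.

**Initialization:** $\ell=\log H$, $\lambda=\log\ell$, $\eta=\lambda^{-1/2}$, $k=\lceil\lambda\rceil$, $h=\sigma\sqrt{2\gamma\ell}$, $h'=2S+\sigma\sqrt{6\ell}$, $g(t)=\log(t\ell)$.

**Phase 1 (Track).** Run the tracker until a checkpoint, with midpoint $t_1$, gives $|Y|\ge g(t_1)^2$. Call the arm favored by $Y$ the *leader*, and put $\hat b=|Y|/t_1$.

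**Phase 2 (Audit).** Let $\tau=\lceil(1+3\eta)Uh/\hat b\rceil\vee(\lceil t_1\rceil+k+2)$. Play the leader through period $\tau-1$, and the other arm in period $\tau$. If
$$D:=\frac1k\sum_{j=1}^k r_{\tau-j}-r_\tau\ \ge\ (1+\eta)h,$$
commit to the leader forever.

**Phase 3 (Fallback).** Otherwise run a fresh tracker until a checkpoint gives $|Y|>h'$. Then commit to the arm favored by $Y$.

---

The law of $U$ determines the regret curve through $f_U(u)=\mathbb E[U\mathbf 1\{U\le u\}]$.

**Theorem 1.** *For $H\ge H_0(\sigma,S,\gamma)$, every $\nu\in\mathcal E$ and every $T\le H$, L-TAC satisfies*
$$R_\nu(T)\le(1+5\eta)\,h\,f_U\!\Big(\frac{|b|T}{h}\Big)+C\big(B+\lambda^3+T^2H^{-\gamma}\big), \tag{2}$$
*where $B=\sqrt T\wedge(\lambda/|b|)$. If $b=0\ne b_0$, one may also take $B=\log^4(2T)/|b_0|$.*

The first term is the cost of the audit, which occurs when the gap has grown to about $Uh$. The last term is the cost of a wrong commitment. The bound shows in particular that L-TAC is $\gamma$-consistent. All proofs are in the Appendix.

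### 2.3 Optimality of the Design

We begin with a lower bound on the entire regret curve.

**Lemma 2 (Regret Lower Bound).** *Let $\gamma\in(0,2]$ and $h=\sigma\sqrt{2\gamma\log H}$. On every regular instance, every $\gamma$-consistent family satisfies*
$$\liminf_{H\to\infty}\int_1^\infty\frac{R_\nu\big((uh/|b|)\wedge H\big)}{h}\,\frac{du}{u^2}\ \ge\ 1.$$

A pull of the worse arm at gap $x$ contributes about $1\wedge(x/h)$ to the integral. If these contributions sum to less than one, the squared gaps sum to less than $h^2$. The design then has too little evidence to abandon the arm.

**Theorem 2 (Achievable Regret Curves).** *Let $h=2\sigma\sqrt{\log H}$, and let $f:[0,\infty)\to[0,\infty)$ be nondecreasing and right-continuous. If (1) holds, a single consistent family satisfies*
$$R_\nu(T)\le(1+o(1))\,h\,f(|b|T/h)+o(h)\quad\text{uniformly in }T\le H \tag{3}$$
*on each instance with $b\neq0$. If (1) fails, no consistent family satisfies (3) on any regular instance.*

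The constant curve $f\equiv1$ corresponds to a known horizon.

**Theorem 3 (Instance-Optimal Design).** *Let $H=T$. On every regular instance, every consistent family has*
$$\liminf_{T\to\infty}\frac{R_\nu(T)}{\sqrt{\log T}}\ge2\sigma.$$
*L-TAC with $\gamma=2$ and $U\equiv1$ is consistent and has regret at most $(2\sigma+o(1))\sqrt{\log T}$ whenever $b\ne0$. Its worst-case regret is $O(\sqrt T)$.*

Thus the slope difference determines when the audit takes place, but not what it costs. For comparison, the design of [14] with parameter $\alpha$ incurs regret of order $T^{2\alpha}$ on these instances in its first phase alone.

We turn to the worst case over a window. Define
$$K^*_\beta(L,H)=\inf_\pi\ \sup_{\nu\in\mathcal E}\ \max_{L\le T\le H}\frac{R_\nu(T)}{T^\beta}.$$

**Theorem 4 (Minimax Design for a Window).** *Let $\beta\in[\frac12,1)$, $h=\sigma\sqrt{2(2-\beta)\log H}$, $s=h/(2S)$ and $L'=L\vee s$. As $H\to\infty$, uniformly in $1\le L\le H$,*
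$$K^*_\beta(L,H)=(1+o(1))\,\frac{(1-\beta)\,h\,(L')^{1-\beta}}{(1-\beta)L'+\beta s}+O(1).$$
*In particular, $K^*_\beta(L,H)$ stays bounded if and only if $\log H=O(L^{2\beta})$, and*
$$K^*_{1/2}(1,H)\sim\sqrt{S\sigma/2}\,(3\log H)^{1/4}.$$

The optimal design gives the audit time a heavy-tailed law. For $\beta=\frac12$ and $L=1$, this halves the bound obtained from $U\equiv1$.

Next suppose that there is no cap. Define $\Lambda(x)=1$ for $x\le e$, and $\Lambda(x)=\log x\cdot\Lambda(\log x)$ for $x>e$.

**Theorem 5 (Optimal Design without a Cap).** *Suppose that, for some $\epsilon>0$, a single design has $R_\nu(T)=O(T^{2-\epsilon})$ on each $\nu\in\mathcal G$. Then on every regular instance,*
$$\limsup_{T\to\infty}\frac{R_\nu(T)}{T/\Lambda(T)}\ge|b|,\qquad \limsup_{T\to\infty}\frac{\mathcal R(T)}{T}\ge|b|\quad\text{almost surely}.$$
*Conversely, one design has $R_\nu(T)\le(|b|+o(1))\,T/\Lambda(T)$ uniformly over $\mathcal E$.*

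The class $\Pi_\beta$ of [14] is defined by a regret bound for all $T$. Theorem 5 shows that its members must be allowed to depend on $T$, as the design of [14] does. Otherwise the class is empty for every $\beta<1$.

Finally, consider estimation. For $\beta\in[\frac12,2]$ and $H\le\infty$, let $\Pi_\beta(L,H,K)$ be the set of designs with $R_\nu(T)\le KT^\beta$ for all $\nu\in\mathcal E$ and all $T$ in the window. Put
$$n_\beta(L,T)=L^{\beta/2}+\sum_{t=1}^Tt^{\beta-2}.$$

**Lemma 3.** *For every design in $\Pi_\beta(L,H,K)$, every $T$ in the window and every estimator,*
$$\sup_{\nu\in\mathcal E}\mathbb E_\nu\|\hat\theta_T-\theta_\nu\|_1\ge c_K\,n_\beta(L,T)^{-1/2},$$
*where $c_K>0$ depends only on $\sigma,S,\beta,K$.*

**Theorem 6 (Pareto Optimal Design).** *Suppose that $\beta\ge1$ or $\log H\le L^{2\beta}$. Some design in $\Pi_\beta(L,H,C)$ has estimators with*
$$\sup_{\nu\in\mathcal E}\mathbb E_\nu\|\hat\theta_T-\theta_\nu\|_1\le C\,n_\beta(L,T)^{-1/2}$$
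*for every $T$ in the window.*

By Theorem 4, a condition of this form is necessary for the budget to be feasible. The resulting optimal error rates are as follows.

| Regret budget | Known horizon [14] | Window $[L,H]$ |
|---|---|---|
| $T^\beta$, $\frac12\le\beta<1$ | $T^{-\beta/4}$ | $L^{-\beta/4}$ |
| $T$ | $T^{-1/4}$ | $(\sqrt L+\log T)^{-1/2}$ |
| $T^\beta$, $1<\beta\le2$ | $T^{-\beta/4}$ | $(L^{\beta/2}+T^{\beta-1})^{-1/2}$ |

When $\beta<1$, running past the guaranteed length $L$ improves the worst-case error by at most a constant factor.

## 3 Discussion

The two ends of the window play different roles. The cap $H$ determines how much evidence is needed to abandon an arm, and it enters only through $\log H$. The guaranteed length $L$ determines how much exploration can be done while it is still cheap, and it enters the estimation error polynomially. A very loose cap therefore protects welfare, but it does not restore statistical precision.

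Our results have limitations. The lower bounds use Gaussian noise, and the designs use $\sigma$ and $S$. The factor $1+5\eta$ in (2) converges very slowly, so the constants are asymptotic statements and are not tuning advice. For exactly parallel trends, we prove polylogarithmic regret but do not identify the optimal order. We do not treat more arms or higher-order trends. The latter need a new idea, because (F1) fails for quadratics.

## 4 Conclusion

Under non-parallel linear trends, the optimal regret is to leading order the cost of a single assignment. Choosing the law of its time produces every achievable regret curve. This gives a gap-free instance-optimal constant and the sharp price of a horizon cap. Preserving $\sqrt T$ regret requires knowing the horizon only up to an exponential, whereas preserving the Pareto frontier requires knowing it up to a constant factor.

## Appendix

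### A Proof of Lemma 1

We use [1, Theorem 1]. Let $x_j\in\mathbb R^2$ be predictable, let $\xi_j$ be conditionally $\sigma$-sub-Gaussian, and put $V_n=\sum_{j\le n}x_jx_j^\top$. For fixed $\kappa>0$, with probability at least $1-\delta$, all $n$ satisfy
$$\Big\|\sum_{j\le n}\xi_jx_j\Big\|^2_{(V_n+\kappa I)^{-1}}\le2\sigma^2\log\frac{\det(V_n+\kappa I)^{1/2}}{\kappa\delta}. \tag{4}$$
We apply it with the features of unprobed blocks set to zero.

Let $\Delta_i$ be the gap at the midpoint of block $i$. The function $\Delta$ takes both signs in at most one block, which costs at most $24S$. Every other block costs at most $4|\Delta_i|$. It costs nothing unless it is probed or *wrong*, meaning unprobed with $\hat\Delta_i\Delta_i<0$.

Fix a power of two $N\ge4$ and consider the blocks $N/2<i<N$. Rescale the features to $x_j=(1,j/N)^\top$, which changes neither $\hat\Delta_i$ nor $w_i$. After $m\ge2$ probes at distinct indices,
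$$\operatorname{tr}V\le2m,\qquad \det V\ge\frac{m^2(m^2-1)}{12N^2}\ge\frac{m^4}{16N^2},\qquad V\succeq\frac{m^3}{32N^2}I. \tag{5}$$

Fix a power of two $M\in[2,N/2]$, and restrict further to the blocks with $M\le m<2M$. Put $q=N/M$ and $\kappa=M/(32q^2)$. Let $Z$ be the largest value of $\|\sum_j\xi_jx_j\|_{V^{-1}}$ over these blocks, where the sum is over earlier probes ($Z=0$ if there are no such blocks). Then $|\hat\Delta_i-\Delta_i|\le Zw_i$.

By (5), $V+\kappa I\preceq2V$ and $\det(V+\kappa I)^{1/2}/\kappa\le65q^2$. Hence (4) gives
$$\mathbb P(Z>y)\le65q^2e^{-y^2/(4\sigma^2)}.$$
With $\rho=5\sigma\sqrt{\log q}$, it follows that $\mathbb EZ^2\le C\log q$ and $\mathbb E(Z-\rho)_+^p\le Cq^{-4}$ for $p=1,2$. Note also that $q\le4i/m\le4q$.

*Wrong blocks.* These satisfy $|\Delta_i|\le(Z-\rho)_+w_i$ and $w_i^2\le2/\kappa=64q^3/N$. There are at most $N$ of them, so over these blocks
$$\mathbb E\sum|\Delta_i|\le C\sqrt N\,q^{-5/2},\qquad \mathbb E\sum\Delta_i^2\le C.$$

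*Probed blocks.* These satisfy $|\Delta_i|\le(Z+5\sigma\sqrt{\log4q})\,w_i$. Blocks $N/4$ and $N/2$ were probed, and $x_i=\alpha x_{N/2}+(1-\alpha)x_{N/4}$ for some $\alpha\in[1,3]$. Thus $w_i^2\le\alpha^2+(1-\alpha)^2\le13$, which implies $w_i^2\le5\log(1+w_i^2)$.

Each probe multiplies $\det V$ by $1+w_i^2$. While $M\le m\le2M$, (5) keeps $\det V$ between $M^2/(16q^2)$ and $4M^2$. Hence $\sum w_i^2\le5\log(64q^2)$. There are at most $M$ such probes, so by Cauchy–Schwarz
$$\mathbb E\sum|\Delta_i|\le C\sqrt{N/q}\,\log q,\qquad \mathbb E\sum\Delta_i^2\le C\log^2q.$$

Summing the first-moment bounds over $q=2,4,\dots$ and then over $N<2n$ gives $C\sqrt n$. If $b=0\neq b_0$, then $|\Delta_i|=\Delta_i^2/|b_0|$, and summing the second-moment bounds gives the other claim. ∎

### B Proof of Theorem 1

Throughout, $H$ is large in terms of $\sigma,S,\gamma$. The noise of a checkpoint with midpoint $t$ satisfies
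$$\mathbb P(|\xi|\ge g(t))\le2e^{-g(t)^2/(2\sigma^2)}\le C(t\ell)^{-4}. \tag{6}$$

Let $T_b=C_0\lambda^2/b^2$, with $T_b=\infty$ if $b=0$. Choose $C_0\ge1$ so large that $T_b\ge4$ and
$$|\Delta(t)|\ge2g(t)^2\quad\text{for }t\ge T_b/4. \tag{7}$$
This is possible because such $t$ have $|b|t\ge\frac12\lambda\sqrt{C_0t}$ and $\lambda\le4S\sqrt t$. The latter gives $g(t)^2\le C\lambda\sqrt t$ with $C$ independent of $C_0$. Put $\bar T=T\wedge T_b$, so that $\sqrt{\bar T}\le CB$ and $B\ge c$.

**Step 1: Phase 1.** Charge every period $t$ of a checkpoint the full amount $|\Delta(t)|$. A checkpoint at $t$ that does not end the phase has $|\Delta(t)|\le g(t)^2+|\xi|$, and the next one has midpoint at most $3t$. By (F2), each of the at most $Cg(\bar T)$ checkpoints begun by time $\bar T$ has expected charge at most $Cg(\bar T)^2$. By Lemma 1, the other blocks cost at most $C\sqrt{\bar T}$ up to that time.

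For a period $p>T_b$, the last checkpoint scheduled to end before $p$ has midpoint at least $p/4$. By (6) and (7), Phase 1 is still running at $p$ with probability at most $Cp^{-4}$. These periods therefore contribute at most $\sum_p4Sp\cdot Cp^{-4}\le C$. The total expected charge of Phase 1 up to $T$ is at most $C(B+\lambda^3)$.

**Step 2: Phase 3.** We claim that, conditionally on the history through a failed audit at $\tau<T$, the expected regret in $(\tau,T]$ is at most
$$C\ell^2\big(|\Delta(\tau)|+B\big). \tag{8}$$
With probability at least $1-2H^{-2}$, every checkpoint of this phase that begins by $H$ has $|\xi|\le\sigma\sqrt{6\ell}$. The complementary event contributes at most $8S$.

On the likely event, the final commitment is correct by (F1), and every checkpoint that does not stop the tracker has $|\Delta(t)|\le2h'$. By (F2), each of the at most $C\ell$ checkpoints costs at most $C(h'+|\Delta(\tau)|)$. Moreover, the tracker runs for at most $T\wedge C(1+h'/|b|)\le C\ell\bar T$ periods. Lemma 1, applied with this deterministic length, bounds its other costs by $C\sqrt{\ell\bar T}$. This proves (8).

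**Step 3: Commitment after the audit.** Condition on Phase 1 and $U$. The mean of $D$ is within $Sk$ of the leader's advantage at $\tau$, and its noise is $\sigma\sqrt{1+1/k}$-sub-Gaussian.

If that advantage exceeds $2S$, commitment costs nothing by (F1). Otherwise, since $2S+Sk\le\eta h/2$ and $1/k\le\eta$, the audit passes with probability at most
$$\exp\Big(-\frac{(1+\eta/2)^2h^2}{2\sigma^2(1+1/k)}\Big)\le H^{-\gamma}.$$
This contributes at most $4ST^2H^{-\gamma}$.

**Step 4: Phases 2 and 3 when the checkpoint at $t_1$ has $|\xi|\ge g(t_1)$.** Since $\hat b\ge1/t_1$ and $U\le\ell$, we have $\tau\le C\ell^2t_1$. Phase 2 costs at most $4S\tau^2$. Together with (8), the two phases have conditional expected cost at most $C\ell^4t_1^2B$. Multiplying by (6) and summing over the possible values of $t_1$ gives $CB$.

**Step 5: Phases 2 and 3 when $|\xi|<g(t_1)$.** Now $|\Delta(t_1)|\ge g(t_1)^2-g(t_1)>2S$, and $\Delta(t_1)$ has the sign of $Y$. By (F1), the only loss in Phase 2 is $|\Delta(\tau)|$. Also
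$$\big|\hat b-|b|\big|\,t_1\le g(t_1)+2S\le2\eta^2g(t_1)^2\le2\eta^2\,\hat b\,t_1.$$
The definition of $\tau$ then gives
$$|b|\tau\ge(1+\tfrac52\eta)Uh,\qquad |\Delta(\tau)|\le(1+4\eta)Uh+|\Delta(t_1)|+C\lambda. \tag{9}$$

Hence $D$ has conditional mean at least $(1+2\eta)h$, and the audit fails with probability at most $e^{-\eta^2h^2/(4\sigma^2)}=e^{-\gamma\ell/(2\lambda)}$. By (8), the conditional expected cost of Phases 2 and 3 is at most
$$\big((1+\eta/2)|\Delta(\tau)|+B\big)\mathbf 1\{\tau\le T\}.$$
By (9), $\tau\le T$ implies $U\le|b|T/h$. The quantity $|\Delta(t_1)|\mathbf 1\{\tau\le T\}$ is at most the charge in Step 1. Taking expectations and adding the five steps proves (2).

If $b=0\ne b_0$, use the second bound of Lemma 1 in Steps 1 and 2. Everything else is unchanged. ∎

### C Proofs of Lemma 2 and Theorems 2–4

**Proof of Lemma 2.** Here constants may depend on $\nu$ and on a fixed small $\delta>0$. By symmetry assume $b>0$. Let $\nu'\in\mathcal G$ be obtained by replacing $\theta_2$ with $(0,\theta_{1,1}+\delta b)$, which is admissible by regularity. The mean of arm 2 changes by $d(t)=(1+\delta)bt-\theta_{2,0}$.

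Choose $t_0$ so that $\Delta(t)\ge(1-\delta)bt$ and $0\le d(t)\le(1+2\delta)bt$ for $t>t_0$. A pull of arm 2 at time $t\in(t_0,H]$ contributes
$$\frac{\Delta(t)}h\int_{1\vee(bt/h)}^\infty\frac{du}{u^2}\ \ge\ (1-\delta)\Big(1\wedge\frac{bt}h\Big)$$
to the integral. The integral is thus at least $(1-\delta)\mathbb E_\nu W$, where
$$W=\sum_{t_0<t\le H}\mathbf 1\{A_t=2\}\Big(1\wedge\frac{bt}h\Big).$$
Since $\delta$ is arbitrary, it suffices to show that $F=\{W\le1-3\delta\}$ has $\mathbb P_\nu(F)\to0$.

Let $H$ be large. On $F$, arm 2 is not played in $[h/b,H]$. Under $\nu'$ this costs at least $cH^2$, so $\mathbb P_{\nu'}(F)\le H^{-\gamma+o(1)}$. Bounding a sum of squares by the square of the sum, we also have on $F$
$$Q:=\sum_{t\le H}\mathbf 1\{A_t=2\}d(t)^2\le C+(1+2\delta)^2(1-3\delta)^2h^2\le(1-\delta)h^2.$$

Let $G=-\sum_{t\le H}\mathbf 1\{A_t=2\}d(t)\varepsilon_{2,t}$, with the noise taken under $\nu$. Then
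$$\log\frac{d\mathbb P_\nu}{d\mathbb P_{\nu'}}=\frac{Q+2G}{2\sigma^2},\qquad \mathbb E_\nu\exp\Big(\frac{G}{\sigma h}-\frac{Q}{2h^2}\Big)=1.$$
The second identity gives $\mathbb P_\nu(F,\ G>\delta h^2/4)\le e^{1/2-\delta h/(4\sigma)}\to0$. On the rest of $F$, the likelihood ratio is at most $H^{\gamma(1-\delta/2)}$. Hence $\mathbb P_\nu(F)\le o(1)+H^{-\gamma\delta/2+o(1)}\to0$. ∎

**Proof of Theorem 2.** Substituting (3) into Lemma 2 gives (1).

Conversely, assume (1). Define a measure on $[1,\infty)$ by $\mu(du)=df(u)/u$ on $(1,\infty)$, together with an atom of mass $f(1)$ at $1$. By Fubini's theorem, its total mass is $\int_1^\infty f(u)u^{-2}du\ge1$. Let $U$ have the law of $\mu$ restricted to $[1,\ell]$ and normalized. Then
$$f_U(u)\le\frac{f(u)\mathbf 1\{u\ge1\}}{\mu([1,\ell])},\qquad \liminf_{H\to\infty}\mu([1,\ell])\ge1. \tag{10}$$
Theorem 1 with $\gamma=2$ gives (3) and consistency. ∎

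**Proof of Theorem 3.** Regret is nondecreasing, so the integral in Lemma 2 is at most $R_\nu(H)/h$. This gives the lower bound. The upper bounds follow from Theorem 1, since $f_U\le1$ when $U\equiv1$. ∎

**Proof of Theorem 4.** Put $\gamma=2-\beta$, $y=L'/s$, and
$$J=\int_1^\infty(u\vee y)^\beta\frac{du}{u^2}=y^\beta+\frac{\beta}{1-\beta}y^{\beta-1}.$$
The claimed main term equals $v=h/(s^\beta J)$, and $(1-\beta)h/(L')^\beta\le v\le h/(L')^\beta$.

For the lower bound, take any sequence of windows with $H\to\infty$, and designs whose worst-case ratios $K$ satisfy $K\le v$. These designs are $\gamma$-consistent. By monotonicity, $R_\nu(T)\le K(T\vee L)^\beta$ for all $T\le H$. Apply Lemma 2 to $\theta_1=-\theta_2=(0,(1-\delta)S)$, for which $h/b=s/(1-\delta)$. It gives
$$1-o(1)\le\frac{Ks^\beta J}{(1-\delta)^\beta h}=\frac{K}{(1-\delta)^\beta v}.$$
Letting $\delta\downarrow0$ proves $K^*_\beta\ge(1-o(1))v$.

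For the upper bound, use (10) with $f(u)=(u\vee y)^\beta/J$. Here $\mu$ has total mass one and $\mu((\ell,\infty))\le C\ell^{\beta-1}$, uniformly in $L$. For $T\ge L$, we have $|b|T/h\le T/s$, and either $T/s<1$ or $T/s\ge y$. In both cases
$$h\,f_U(|b|T/h)\le(1+o(1))\,vT^\beta.$$
The remainder in (2) is at most $C(1+\lambda^3L^{-\beta})T^\beta$. Finally, $\lambda^3L^{-\beta}=o(v)$, because $v\ge ch^{1-\beta}L^{-\beta}$. ∎

### D Proof of Theorem 5

Let $\Phi(x)=x$ on $[0,1]$, and $\Phi(x)=1+\Phi(\log x)$ for $x>1$. Then $\Phi$ increases to infinity. For $x\ge1$, we have $\Phi'(x)=1/(x\Lambda(x))$ and $\Phi(x)\le1+\log x$.

Away from its breakpoints, $\omega(x)=x\Lambda'(x)/\Lambda(x)$ satisfies $\omega(x)=(1+\omega(\log x))/\log x$ for $x>e$. By induction $\omega\le1$, and hence $\omega\to0$. It follows that $\Lambda(T)=T^{o(1)}$ and $\int_1^Tdx/\Lambda(x)\sim T/\Lambda(T)$.

**Lower bound.** Constants may depend on the instance and the design. Assume $b>0$, and take $\nu'$, $d$ and $t_0$ as in the proof of Lemma 2. Let $F_n$ be the event that arm 2 is not played in $(n,e^{n^4}]$. For large $n$, this event costs at least $ce^{2n^4}$ under $\nu'$, so $\mathbb P_{\nu'}(F_n)\le Ce^{-\epsilon n^4}$.

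On $F_n$, the likelihood ratio up to time $e^{n^4}$ equals the one up to time $n$. Under $\nu'$, the latter has second moment at most $\exp(\sum_{t\le n}d(t)^2/\sigma^2)\le e^{Cn^3}$. By Cauchy–Schwarz, $\sum_n\mathbb P_\nu(F_n)<\infty$.

By Borel–Cantelli, arm 2 is almost surely played at infinitely many times $\tau_1<\tau_2<\cdots$, and eventually $\tau_{j+1}\le e^{\tau_j^4}$. Since $\mathcal R(\tau_j)\ge\Delta(\tau_j)$, the pathwise claim follows.

Eventually $8\tau_{j+1}^4\le e^{8\tau_j^4}$, so $\Phi(8\tau_j^4)$ grows by at most one per pull. The number $N_T$ of pulls of arm 2 by time $T$ therefore satisfies $\liminf N_T/\Phi(T)\ge1$ almost surely. By Fatou's lemma, $\liminf\mathbb EN_T/\Phi(T)\ge1$.

Suppose that $R_\nu(t)\le Kt/\Lambda(t)$ for all large $t$. Summation by parts gives
$$\mathbb EN_T\le C+\frac{R_\nu(T)}{\Delta(T)}+\sum_{t_0<t<T}\frac{b\,R_\nu(t)}{\Delta(t)\Delta(t+1)}\le\Big(\frac Kb+o(1)\Big)\Phi(T).$$
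Hence $K\ge b$.

**Upper bound.** Draw $\zeta$ uniformly from $[0,1]$, and let $\mathcal T=\{\lceil\Phi^{-1}(j+\zeta)\rceil:j\ge0\}$. Then $\mathbb P(t\in\mathcal T)\le\Phi(t)-\Phi(t-1)$, and $\mathcal T$ meets $[x,e^x+1]$ for every $x\ge1$.

An audit at $t$ now plays the non-leader at $t$ and the leader at $t+1$. It returns $Y$, the reward of arm 1 minus that of arm 2. Call audits and checkpoints *tests*. The design starts with a tracker and responds to a test at time $t$ as follows.

- If $|Y|\ge t^{2/3}$, the arm favored by $Y$ becomes the leader. It is played until the next period in $\mathcal T$, where an audit takes place.
- Otherwise the design continues the current tracker, or starts a fresh one if the test was an audit.

Let $X_t=\max_{a,\ p\le t+2}|\varepsilon_{a,p}|$. Every test satisfies $|Y-\Delta(t)|\le S+2X_t$, and $\mathbb P(X_t\ge x)\le4(t+2)e^{-x^2/(2\sigma^2)}$ for $x\ge0$. There are three sources of regret.

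*Playing the non-leader in audits* has expected cost at most
$$\int_0^T(4S+|b|x)\Phi'(x)\,dx=(|b|+o(1))\,T/\Lambda(T).$$

*Playing a leader* chosen at time $t$ costs nothing unless $2X_t\ge t^{2/3}-3S$, by (F1). In that case the next audit limits the loss to $Ce^{2t}$. The total expected cost is at most $C+\sum_tCte^{2t-ct^{4/3}}\le C$.

*Trackers* are started at most $\Phi(T)+2$ times. Each has $O(\log T)$ checkpoints, and by Lemma 1 each costs $O(\sqrt T)$ outside them. Every checkpoint except the very first follows a test at some time $t$ with $|Y|<t^{2/3}$, and has midpoint at most $3t$. By (F2), it costs at most $C(T^{2/3}+X_T)$. The trackers thus cost $O(T^{2/3}\log^2T)=o(T/\Lambda(T))$ in expectation.

All three bounds are uniform over $\mathcal E$. ∎

### E Proofs of Lemma 3 and Theorem 6

Write $n_\beta=n_\beta(L,T)$.

**Proof of Lemma 3.** Take $\nu\in\mathcal G$ with $\theta_1=(0,S)$ and $\theta_2=(0,0)$. Let $N_t$ count the pulls of arm 2 by time $t$. Since $\mathcal R(L)\ge SN_L^2/2$, we have $\mathbb EN_L\le\sqrt{2K/S}\,L^{\beta/2}$. Summation by parts gives
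$$\mathbb E(N_T-N_L)=\sum_{L<t\le T}\frac{R_\nu(t)-R_\nu(t-1)}{St}\le\frac KS\Big(T^{\beta-1}+\sum_{L<t<T}t^{\beta-2}\Big).$$
Thus $\mathbb EN_T\le C_Kn_\beta$.

Let $\nu'$ have $\theta_2=(\delta,0)$, where $\delta=S\wedge(\sigma/\sqrt{C_Kn_\beta})$. The Kullback–Leibler divergence between the laws of the two histories is $\delta^2\mathbb EN_T/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound gives expected error at least $\delta/8$ on one of the two instances. ∎

**Proof of Theorem 6.** We first choose a base design.

For $\beta\ge1$, run the tracker forever. Lemma 1 and a geometric sum over checkpoints give regret at most $CT$.

For $\beta<1$, run Phase 3 of Algorithm 1 alone, from period 1. On the likely event in Step 2 of Appendix B, the commitment is correct and every checkpoint reached has $|b|t\le Ch'$. The checkpoint times grow geometrically, so their total cost is at most $C(\log 2T+h')$. The expected regret is at most $C(\sqrt T+h')$. This is at most $CT^\beta$ for $T\ge L$, because $\log H\le L^{2\beta}$.

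Now force probes in the blocks $i_j$ of the following deterministic schedules.

1. For every $\beta$, use $i_j=j$ for $j\le\lceil L^{\beta/2}\rceil$.
2. For $\beta=1$, also use $i_j=2^{j-1}$. For $\beta>1$, also use $i_j=\lfloor j^{1/(\beta-1)}\rfloor$.

A forced probe is shown to the base design only if that design requested it, so its decisions are unchanged. A probe in block $i$ costs at most $Ci$. The added regret is therefore at most $CT^\beta$ for $T\ge L$.

At time $T$, select the schedule with more completed probes, say $n$ of them. Then $n+1\ge c\,n_\beta$. If $n<2$, output zero, which has bounded error. Otherwise fit a least-squares line to these probes against their midpoints $t_j=4i_j-3/2$. The design points are deterministic, so the estimator is unbiased.

The slope estimate has variance at most $C/n^3$. The intercept estimate has variance at most $\sigma^2/\min_z\sum_j(1-zt_j)^2$. Each schedule satisfies $t_{2j}\ge2t_j$, and for $q\ge2$,
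$$\min_z\big[(1-z)^2+(1-qz)^2\big]=\frac{(q-1)^2}{1+q^2}\ge\frac15.$$
Summing over the pairs $(j,2j)$ uses each index at most twice, so $\min_z\sum_j(1-zt_j)^2\ge\lfloor n/2\rfloor/10$. Hence $\mathbb E_\nu\|\hat\theta_T-\theta_\nu\|_1\le C/\sqrt n\le Cn_\beta^{-1/2}$. ∎
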